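\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\yba}{\bar y^*}
\newcommand{\onabla}{\overline\nabla}
\newcommand{\SKKT}{S_{\rm KKT}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\quadb}{quad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

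\title{A short proof of the characterizations of the Aubin property of the KKT-mapping in composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gfrerer and Outrata have shown that, in composite optimization, the Aubin property of the KKT-mapping combined with a semidefiniteness condition is equivalent to five other statements. These involve single-valued Lipschitzian localizations, strong variational sufficiency, full primal-dual stability, SC derivatives and quadratic bundles. We give a direct proof under the same assumptions. An eigenvector argument produces two linear matrix inequalities for the Jacobians of a proximal mapping. The stability properties then follow from Clarke's inverse function and mean value theorems. The proof needs no coderivatives, no strict graphical derivatives and no earlier second-order criterion for variational sufficiency or full stability.
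\end{abstract}

\section{Introduction}

This paper concerns minimization problems of the composite form
\begin{equation}\label{EqP}
\min\ f(x)+g(F(x)).
\end{equation}
Here $f:\R^n\to\R$ and $F:\R^n\to\R^m$ are of class $C^2$, and $g:\R^m\to\R\cup\{\infty\}$ is any proper, lower semicontinuous (l.s.c.) convex function. Nonlinear, second-order cone and semidefinite programs arise when $g$ is the indicator of a suitable cone.

Put $\lag(x,y^*):=f(x)+\ip{y^*,F(x)}$. The KKT-mapping for the canonically perturbed objectives $\varphi_{a^*,b}(x):=f(x)-\ip{a^*,x}+g(F(x)+b)$ is
\[
\SKKT(a^*,b):=\{(x,y^*)\mid \nabla_x\lag(x,y^*)=a^*,\ y^*\in\partial g(F(x)+b)\}.
\]
We fix $(\xb,\yba)\in\SKKT(0,0)$ once and for all. Smoothness of $f$ and $F$ is needed only near $\xb$. For $\delta>0$ let
\[
\widehat S^\delta(a^*,b):=\{(x,y^*)\in\SKKT(a^*,b)\mid x\text{ minimizes }\varphi_{a^*,b}\text{ over }\mathbb B(\xb,\delta),\ y^*\in\mathbb B(\yba,\delta)\}.
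\]

\begin{definition}[Benko and Rockafellar \cite{BR24}]
We call $(\xb,\yba)$ \emph{fully stable} if, for each sufficiently small $\delta>0$, the mapping $\widehat S^\delta$ is single-valued and Lipschitz on some neighborhood of $(0,0)$.
\end{definition}

The neighborhood necessarily shrinks with $\delta$, because $a^*=\nabla_x\lag(x,y^*)$.

For nonlinear programs, the Lipschitzian behavior of $\SKKT$ has been understood since the work of Robinson \cite{Rob80} and of Dontchev and Rockafellar \cite{DR96}. Sun \cite{Sun06} treated semidefinite programs by means of Clarke's generalized Jacobian. That approach was extended to \eqref{EqP} in \cite{TW24,MTW25}, under structural hypotheses on $g$ such as $C^2$-cone reducibility or parabolic regularity. For arbitrary convex $g$, Gfrerer and Outrata \cite[Theorem 4.8]{GO26} proved the equivalence of six statements, reproduced below as Theorem \ref{ThMain}.

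Their proof applies the Mordukhovich criterion to the KKT system, and it transfers a qualification condition between coderivatives, SC derivatives and strict graphical derivatives. It then invokes three substantial results: Rockafellar's quadratic bundle criterion for strong variational sufficiency \cite[Theorem 5]{Ro23}, and two theorems of Benko and Rockafellar \cite[Theorems 3.4 and 4.2]{BR24}. One of the latter is used with a hypothesis removed by inspection of its proof.

Our aim is a proof that needs none of this. Let $H:=\nabla^2_{xx}\lag(\xb,\yba)$ and $A:=\nabla F(\xb)$. Everything passes through the inequalities
\[
H+rA^T(I-B)A\succ0,\qquad B+AA^T\succ0,
\]
where $B$ runs through the limiting Jacobians of the proximal mapping of $g/r$. The main step, Proposition \ref{PropKey}, obtains them in a few lines by following an eigenvector as $r\to\infty$. Being affine in $B$, they extend to the convex hull at no cost. This is why Clarke's theorems suffice without any structural hypothesis on $g$.

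That step and the resulting shortcut are our contribution. The surrounding devices are known. The matrices $H+rA^T(I-B)A$ form Rockafellar's Hessian bundle of the augmented Lagrangian, and the idea of deriving strong variational sufficiency from their definiteness is his \cite{Ro23}; see also \cite{MTW25a}. Gaining definiteness from a large penalty goes back to the Finsler--Debreu lemma \cite{De52}. We write the KKT system as a normal map in the sense of Robinson \cite{Rob92}. The observation that the qualification condition survives convexification comes from \cite[Theorem 3.1]{GO26}.

Section 2 collects definitions and standard facts. Section 3 contains the substance of the proof. In Section 4 we assemble it, and we also recover the other main result of \cite{GO26}, on the case when the SC derivative is a singleton.

As to notation, $\mathbb B(x,\delta)$ is a closed Euclidean ball, $\yb:=F(\xb)$, and $\rge(C,D):=\{(Cw,Dw)\mid w\in\R^m\}$. For symmetric matrices, $\succ0$ and $\succeq0$ mean positive definite and positive semidefinite. We call $(x,y^*,a^*,b)$ a \emph{KKT quadruple} if $(x,y^*)\in\SKKT(a^*,b)$. All local properties of $\SKKT$ refer to the quadruple $(\xb,\yba,0,0)$.

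\section{Preliminaries}

\subsection{Lipschitzian mappings}

A mapping $S$ has the \emph{Aubin property} around $(\bar\eta,\bar\zeta)\in\gph S$ if there are $\kappa\ge0$ and a neighborhood $Z$ of $\bar\zeta$ with $S(\eta)\cap Z\subset S(\eta')+\mathbb B(0,\kappa\norm{\eta-\eta'})$ for all $\eta,\eta'$ near $\bar\eta$. It has a \emph{single-valued Lipschitzian localization} there if, for some neighborhood $Z$ of $\bar\zeta$, the mapping $S(\cdot)\cap Z$ is single-valued and Lipschitz near $\bar\eta$. The second property implies the first.

For a locally Lipschitz $G:\R^s\to\R^s$, let $\onabla G(\zb)$ be the set of limits of $\nabla G(z_k)$ along points of differentiability $z_k\to\zb$. This set is nonempty and compact. We use two classical facts.

\begin{theorem}[{Clarke \cite[Propositions 2.6.2, 2.6.5 and Theorem 7.1.1]{Cl83}}]\label{ThClarke}\
\begin{enumerate}
\item[(a)] As $z,z'\to\zb$, we have $G(z')-G(z)=J(z'-z)+o(\norm{z'-z})$ with some $J\in\co\onabla G(\zb)$ depending on $z,z'$.
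\item[(b)] If all matrices in $\co\onabla G(\zb)$ are nonsingular, then $G^{-1}$ has a single-valued Lipschitzian localization around $(G(\zb),\zb)$.
\end{enumerate}
\end{theorem}

For $r>0$ let $e_r(z):=\min_y\{g(y)+\frac r2\norm{y-z}^2\}$, and let $p_r(z)$ be the minimizer. Recall from \cite{RW98} that $p_r$ is monotone and nonexpansive, and that
\begin{equation}\label{EqProx}
\nabla e_r(z)=r(z-p_r(z)),\qquad y^*\in\partial g(y)\iff y=p_r(y+y^*/r).
\end{equation}
Put $\zb_r:=\yb+\yba/r$ and $\B_r:=\onabla p_r(\zb_r)$. Since $p_r$ is a gradient, every $B\in\co\B_r$ is symmetric, and $0\preceq B\preceq I$.

\subsection{Variational sufficiency}

An l.s.c. function $\psi$ is \emph{variationally (strongly) convex} at $\bar\xi$ for $\bar\xi^*\in\partial\psi(\bar\xi)$ if there are an open convex neighborhood $U\times V$ of $(\bar\xi,\bar\xi^*)$, a number $\epsilon>0$ and an l.s.c. function $\widehat\psi$ as follows. On $U$ the function $\widehat\psi$ is (strongly) convex with $\widehat\psi\le\psi$, we have
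\[
\gph\partial\widehat\psi\cap(U\times V)=\{(\xi,\xi^*)\in\gph\partial\psi\cap(U\times V)\mid\psi(\xi)<\psi(\bar\xi)+\epsilon\},
\]
and $\widehat\psi(\xi)=\psi(\xi)$ on this set. Here $\partial$ is the limiting subdifferential. The \emph{(strong) variational sufficient condition} \cite{Ro23} asks that, for some $\sigma\ge0$, the function
\[
\psi_\sigma(x,b):=f(x)+g(F(x)+b)+\tfrac\sigma2\norm b^2
\]
be variationally (strongly) convex at $\bar\xi:=(\xb,0)$ for $\bar\xi^*:=(0,\yba)$. Since $(x,b)\mapsto(x,F(x)+b)$ is a diffeomorphism,
\begin{equation}\label{EqSub}
(a^*,y^*+\sigma b)\in\partial\psi_\sigma(x,b)\iff(x,y^*)\in\SKKT(a^*,b).
\end{equation}
It is convenient to work with the inequality
\begin{equation}\label{EqG}
\psi_\sigma(\xi')\ge\psi_\sigma(\xi)+\ip{\xi^*,\xi'-\xi}+\tfrac\mu2\norm{\xi'-\xi}^2,
\end{equation}
required for all $\xi'$ near $\bar\xi$ and all $(\xi,\xi^*)\in\gph\partial\psi_\sigma$ near $(\bar\xi,\bar\xi^*)$. This reformulation is due to Rockafellar \cite{Ro19}. We include a proof of the part that we use.

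\begin{lemma}\label{LemG}
The variational sufficient condition implies \eqref{EqG} with $\mu=0$ and some $\sigma\geq 0$. The strong one is equivalent to \eqref{EqG} with some $\mu>0$ and $\sigma\ge0$.
\end{lemma}

\begin{proof}
For $y^*\in\partial g(y)$ we have $g(y)\le g(\yb)+\ip{y^*,y-\yb}$. So the restriction involving $\epsilon$ holds automatically near $(\bar\xi,\bar\xi^*)$, and \eqref{EqG} follows from the subgradient inequality for $\widehat\psi$.

Conversely, let $\mu>0$. Take small open balls $U$ about $\bar\xi$ and $V$ about $\bar\xi^*$, of radii $\rho$ and $\mu\rho/2$, and put $\Gamma:=\gph\partial\psi_\sigma\cap(U\times V)$. Let $\widehat\psi(\xi')$ be the supremum of the right side of \eqref{EqG} over $\Gamma$. Then $\widehat\psi$ is l.s.c. and strongly convex, $\widehat\psi\le\psi_\sigma$ on $U$, and on $\Gamma$ we have $\widehat\psi(\xi)=\psi_\sigma(\xi)$ and $\xi^*\in\partial\widehat\psi(\xi)$.

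Given $\xi^*\in V$, let $\xi$ minimize $\psi_\sigma-\ip{\xi^*,\cdot}$ over the closure of $U$. By \eqref{EqG} at $(\bar\xi,\bar\xi^*)$ we get $\norm{\xi-\bar\xi}\le2\norm{\xi^*-\bar\xi^*}/\mu<\rho$, so $(\xi,\xi^*)\in\Gamma$. By strong convexity, $\xi^*$ is a subgradient of $\widehat\psi$ at no other point. Hence $\gph\partial\widehat\psi\cap(U\times V)=\Gamma$. Finally, \eqref{EqG} with $\xi'=\bar\xi$ bounds $\psi_\sigma$ from above on $\Gamma$, so any large $\epsilon$ will do.
\end{proof}

\subsection{SC derivatives and quadratic bundles}\label{SubSC}

The \emph{SC derivative} $\Sp:=\Sp(\partial g)(\yb,\yba)$ consists of the limits of those tangent cones to $\gph\partial g$, at points tending to $(\yb,\yba)$, which are $m$-dimensional subspaces. As in \cite{GO22}, for every $r>0$ we have
\[
\Sp=\{\rge(B,r(I-B))\mid B\in\B_r\}.
\]
Indeed, the linear isomorphism $(z,y)\mapsto(y,r(z-y))$ carries $\gph p_r$ onto $\gph\partial g$, and the tangent cone to the graph of a Lipschitz mapping is a subspace exactly at the points of differentiability. Consequently the cone
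\begin{equation}\label{EqK}
\K:=\bigcup_{L\in\Sp}L=\{(Bw,\,r(I-B)w)\mid B\in\B_r,\ w\in\R^m\}
\end{equation}
\emph{does not depend on $r$}. It is \emph{closed}, because $\B_r$ is compact and a pair $(v,v^*)$ in \eqref{EqK} determines $w=v+v^*/r$.

The rest of this subsection only translates the conditions of \cite{GO26} into conditions on $\K$. Let $\M$ be the set of pairs $(P,W)$ of symmetric matrices with $P^2=P$, $W(I-P)=I-P$ and $\rge(P,W)\in\Sp$. Every $\rge(B,I-B)\in\Sp$ arises in this way: let $P$ project onto $\rge B$ and take $W=B^\dagger+I-2P$, with $B^\dagger$ the pseudoinverse. Define $q_{P,W}(v):=\frac12\ip{v,Wv}$ for $v\in\rge P$, and $q_{P,W}(v):=\infty$ otherwise. Then
\begin{equation}\label{EqPW}
\rge(P,W)=\{(v,Wv+s)\mid v\in\rge P,\ s\in(\rge P)^\perp\}=\gph\partial q_{P,W}.
\end{equation}

The \emph{quadratic bundle} $\quadb g(\yb,\yba)$ of \cite{Ro23} consists of the epigraphical limits of the halved second subderivatives $q_k=\frac12{\rm d}^2g(y_k,y_k^*)$. The limits are taken along $(y_k,y_k^*)\to(\yb,\yba)$ in $\gph\partial g$ such that $g$ is twice epi-differentiable at $y_k$ for $y_k^*$ and $\gph\partial q_k$ is a subspace. By \cite[Theorem 13.40]{RW98}, these subspaces are exactly the tangent spaces in the definition of $\Sp$. Attouch's theorem \cite[Theorem 12.35]{RW98} therefore gives the known formula (cf.\ \cite[Proposition 3.33]{GO22})
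\[
\quadb g(\yb,\yba)=\{q_{P,W}\mid(P,W)\in\M\}.
\]

By \eqref{EqPW}, the elements $(v,v^*)$ of $L=\rge(P,W)$ satisfy $\ip{v,v^*}=\ip{v,Wv}=2q_{P,W}(v)$, and $(0,v^*)\in L$ means $v^*\in(\rge P)^\perp=(\dom q_{P,W})^\perp$. Thus the \emph{second-order qualification condition} reads
\begin{equation}\label{SOQC}\tag{SOQC}
(0,v^*)\in\K,\quad A^Tv^*=0\quad\Longrightarrow\quad v^*=0.
\end{equation}
Its other forms are discussed in Remark \ref{RemSOQC}. The \emph{necessary condition for variational sufficiency} of \cite{GO26} requires $\ip{u,Hu}+2q(Au)\ge0$ for all $u$ and all $q\in\quadb g(\yb,\yba)$. It reads
\begin{equation}\label{Q0}\tag{Q$_{\ge}$}
(Au,v^*)\in\K\quad\Longrightarrow\quad\ip{u,Hu+A^Tv^*}\ge0.
\end{equation}
We also need its strict version and a nonsingularity condition:
\begin{align}
(Au,v^*)\in\K,\quad u\ne0\quad&\Longrightarrow\quad\ip{u,Hu+A^Tv^*}>0,\label{Q1}\tag{Q$_{>}$}\\
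(Au,v^*)\in\K,\quad Hu+A^Tv^*=0\quad&\Longrightarrow\quad(u,v^*)=(0,0).\label{R}\tag{R}
\end{align}

\section{On two matrix inequalities}

For $r>0$ we introduce the locally Lipschitz normal map
\[
N_r(x,z):=\big(\nabla_x\lag(x,\nabla e_r(z)),\ p_r(z)-F(x)\big).
\]
By \eqref{EqProx}, the formulas $y^*=\nabla e_r(z)$ and $(a^*,b)=N_r(x,z)$ parametrize all KKT quadruples by the pairs $(x,z)$, with inverse $z=F(x)+b+y^*/r$. Both directions are locally Lipschitz. So $\SKKT$ has the Aubin property, or a single-valued Lipschitzian localization, exactly when $N_r^{-1}$ does around $(0,(\xb,\zb_r))$.

The map $N_r$ is differentiable at $(x,z)$ if and only if $p_r$ is differentiable at $z$. Hence
\[
\onabla N_r(\xb,\zb_r)=\{J_B\mid B\in\B_r\},\qquad J_B(u,w):=\big(Hu+rA^T(I-B)w,\ Bw-Au\big).
\]
We first obtain necessary conditions by differentiation.

\begin{lemma}\label{LemNec}\
\begin{enumerate}
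\item[(a)] The Aubin property of $\SKKT$ implies \eqref{R}.
\item[(b)] The variational sufficient condition implies \eqref{Q0}, and the strong one implies \eqref{Q1}.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $r=1$. Given $(Au,v^*)\in\K$, write $(Au,v^*)=(Bw,(I-B)w)$ with $B\in\B_1$, so that
\begin{equation}\label{EqJ}
J_B(u,w)=(Hu+A^Tv^*,0).
\end{equation}
Choose $z_k\to\zb_1$ with $\nabla p_1(z_k)\to B$, and put $\zeta_k:=(\xb,z_k)$. Then $J_k:=\nabla N_1(\zeta_k)\to J_B$.

(a) Let $\kappa$ be an Aubin constant of $N_1^{-1}$ and let $k$ be large. For any $d$ and small $t>0$ there is $s_t$ with $N_1(\zeta_k+ts_t)=N_1(\zeta_k)+td$ and $\norm{s_t}\le\kappa\norm d$. A cluster point $s$ of $s_t$ as $t\downarrow0$ solves $J_ks=d$. Hence the square matrix $J_k$ is invertible with $\norm{J_k^{-1}}\le\kappa$, and so $J_B$ is invertible. Now \eqref{R} follows from \eqref{EqJ}.

(b) Use Lemma \ref{LemG} and \eqref{EqSub}, and add two instances of \eqref{EqG}. This shows that the difference of any two KKT quadruples near the reference one satisfies
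\[
\ip{\Delta a^*,\Delta x}+\ip{\Delta y^*+\sigma\Delta b,\Delta b}\ge\mu\norm{\Delta x}^2,
\]
with $\mu=0$ in the first case and $\mu>0$ in the second. Apply this to the quadruples with parameters $\zeta_k+t(u,w)$ and $\zeta_k$. As $t\downarrow0$ and then $k\to\infty$, the quotient $(\Delta x,\Delta y^*,\Delta a^*,\Delta b)/t$ tends to $(u,v^*,Hu+A^Tv^*,0)$. Thus $\ip{u,Hu+A^Tv^*}\ge\mu\norm u^2$.
\end{proof}

The next statement is the heart of the proof.

\begin{proposition}\label{PropKey}
Under \eqref{R} and \eqref{Q0} there is $r>0$ such that
\begin{equation}\label{EqLMI}
H+rA^T(I-B)A\succ0\quad\text{and}\quad B+AA^T\succ0\qquad\text{for all }B\in\co\B_r.
\end{equation}
\end{proposition}

\begin{proof}
Both matrices are affine in $B$, so it suffices to treat $B\in\B_r$. The second inequality holds for every $r$. Indeed, $\ip{w,(B+AA^T)w}\le0$ forces $Bw=0$ and $A^Tw=0$. Then $(0,rw)\in\K$, and \eqref{R} gives $w=0$.

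Suppose that the first inequality fails for each $r=k\in\mathbb N$. Then, for some $B_k\in\B_k$, the matrix $H+kA^T(I-B_k)A\succeq H$ has an eigenvector $u_k$ with eigenvalue $\lambda_k\in[-\norm H,0]$. Put $v_k^*:=k(I-B_k)Au_k$. Using \eqref{EqK} with $w=Au_k$, we obtain
\[
Hu_k+A^Tv_k^*=\lambda_ku_k,\qquad(Au_k-v_k^*/k,\ v_k^*)\in\K.
\]
Scale so that $\norm{(u_k,v_k^*)}=1$ and pass to a convergent subsequence. Since $\K$ is closed, we get $(u,v^*)\ne(0,0)$ and $\lambda\le0$ with
\[
Hu+A^Tv^*=\lambda u,\qquad(Au,v^*)\in\K.
\]
By \eqref{Q0} we have $\lambda\norm u^2\ge0$, so $\lambda u=0$. This contradicts \eqref{R}.
\end{proof}

\begin{proposition}\label{PropSuff}
If \eqref{EqLMI} holds for some $r>0$, then
\begin{enumerate}
\item[(a)] $\SKKT$ has a single-valued Lipschitzian localization;
\item[(b)] the strong variational sufficient condition is satisfied.
\end{enumerate}
\end{proposition}

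\begin{proof}
(a) The map $B\mapsto J_B$ is affine. By Theorem \ref{ThClarke}(b) it therefore suffices to show that $J_B$ is nonsingular for $B\in\co\B_r$. If $J_B(u,w)=0$, then $Au=Bw$ and $Hu=-rA^T(I-B)w$, whence
\[
\ip{u,(H+rA^T(I-B)A)u}=r\ip{Bw,(I-B)(Bw-w)}=-r\ip{(I-B)w,B(I-B)w}\le0.
\]
The first inequality in \eqref{EqLMI} gives $u=0$. Then $Bw=0$ and $A^Tw=0$, and the second gives $w=0$.

(b) Consider the augmented Lagrangian
\begin{equation}\label{EqAL}
\ell(x,c):=\min_b\{\psi_r(x,b)-\ip{c,b}\}=f(x)+e_r(F(x)+c/r)-\tfrac1{2r}\norm c^2.
\end{equation}
Its gradient in $x$ is $\nabla_x\lag(x,\nabla e_r(F(x)+c/r))$. Apply Theorem \ref{ThClarke}(a) to $p_r$. Since $F$ and $\nabla_x\lag$ are $C^1$, for $x,x'\to\xb$ and $c\to\yba$ we obtain
\[
\nabla_x\ell(x',c)-\nabla_x\ell(x,c)=\big(H+rA^T(I-B)A\big)(x'-x)+o(\norm{x'-x})
\]
with some $B\in\co\B_r$ depending on $x,x',c$. By compactness, all these matrices are $\succeq2\mu I$ for one $\mu>0$. So $\ell(\cdot,c)$ is strongly convex with modulus $\mu$ on a fixed ball about $\xb$, for all $c$ near $\yba$.

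Let $(x,y^*,a^*,b)$ be a KKT quadruple near the reference one, and put $c:=y^*+rb$. By \eqref{EqProx}, $p_r(F(x)+c/r)=F(x)+b$. Hence $b$ attains the minimum in \eqref{EqAL}, and $\nabla_x\ell(x,c)=a^*$. For $x'$ in the ball and any $b'$ it follows that
\[
\psi_r(x',b')\ge\ell(x',c)+\ip{c,b'}\ge\psi_r(x,b)+\ip{a^*,x'-x}+\ip{c,b'-b}+\tfrac\mu2\norm{x'-x}^2.
\]
Add the identity $\frac\mu2\norm{b'}^2=\frac\mu2\norm b^2+\ip{\mu b,b'-b}+\frac\mu2\norm{b'-b}^2$. In view of \eqref{EqSub}, the result is \eqref{EqG} with $\sigma=r+\mu$, and Lemma \ref{LemG} applies.
\end{proof}

\begin{remark}\label{RemSOQC}
In \cite{GO26}, condition \eqref{SOQC} is also stated with $\K$ replaced by the graph of the limiting coderivative, or of the strict graphical derivative, of $\partial g$ at $(\yb,\yba)$. We do not use these forms, but their equivalence is quickly seen, as in \cite[Theorem 3.1]{GO26}. Both graphs contain $\K$ and are contained in $\bigcup_{B\in\co\B_1}\rge(B,I-B)$; see \cite[Section 3 and Proposition 7.1]{GO22}. For the smaller set the condition says that $B+AA^T\succ0$ on $\B_1$. For the larger set it says the same on $\co\B_1$, which is equivalent.
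\end{remark}

\section{Characterizations of the Aubin property}

When the SC derivative is a singleton, Lemma \ref{LemNec}(a) and Clarke's theorem already suffice.

\begin{theorem}[{\cite[Theorem 4.3]{GO26}}]
Suppose that $\Sp=\{\bar L\}$. Then \eqref{R}, the Aubin property of $\SKKT$, and the existence of a single-valued Lipschitzian localization $T$ of $\SKKT$ are equivalent. In that case $T$ is strictly differentiable at $(0,0)$, and its derivative maps $(u^*,v)$ to the only pair $(u,v^*)$ with $Hu+A^Tv^*=u^*$ and $(Au+v,v^*)\in\bar L$.
\end{theorem}

\begin{proof}
The subspace $\rge(B,I-B)$ determines $B$. So $\B_1=\{B\}$ and $\onabla N_1(\xb,\zb_1)=\{J_B\}$. Under the substitution $w=Au+v+v^*$, the system in the statement becomes $J_B(u,w)=(u^*,v)$. In particular, \eqref{R} means that $J_B$ is nonsingular, and the equivalences follow from Lemma \ref{LemNec}(a) and Theorem \ref{ThClarke}(b). By Theorem \ref{ThClarke}(a), $N_1$ has the strict derivative $J_B$ at $(\xb,\zb_1)$, so its Lipschitz inverse has the strict derivative $J_B^{-1}$ at $0$. The relation $y^*=z-F(x)-b$ transfers this to $T$.
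\end{proof}

We turn to the main theorem, where $g$ is an arbitrary proper l.s.c. convex function.

\begin{theorem}[{\cite[Theorem 4.8]{GO26}}]\label{ThMain}
For $(\xb,\yba)\in\SKKT(0,0)$, each of the following statements implies all the others.
\begin{enumerate}
\item[(i)] $\SKKT$ has the Aubin property, and \eqref{Q0} is satisfied.
\item[(ii)] \eqref{SOQC} and the strong variational sufficient condition are satisfied.
\item[(iii)] Each $(P,W)\in\M$ satisfies $\ker A^T\cap(\rge P)^\perp=\{0\}$ and
\[\ip{u,(H+A^TWA)u}>0\quad\text{whenever }u\ne0,\ Au\in\rge P.\]
\item[(iv)] Each $q\in\quadb g(\yb,\yba)$ satisfies $\ker A^T\cap(\dom q)^\perp=\{0\}$ and
\[\tfrac12\ip{u,Hu}+q(Au)>0\quad\text{whenever }u\ne0.\]
\item[(v)] $(\xb,\yba)$ is fully stable, and the variational sufficient condition is satisfied.
\item[(vi)] $\SKKT$ has a single-valued Lipschitzian localization, and \eqref{Q0} is satisfied.
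\end{enumerate}
\end{theorem}

\begin{proof}
By Subsection \ref{SubSC}, both (iii) and (iv) say that \eqref{SOQC} and \eqref{Q1} hold.

Next, under the variational sufficient condition, \eqref{EqSub} and \eqref{EqG} with $\xi=(x,b)$ and $\xi'=(x',b)$ give $\varphi_{a^*,b}(x')\ge\varphi_{a^*,b}(x)$. This holds for all $x'$ near $\xb$ and all KKT quadruples near the reference one. For small $\delta$ and $(a^*,b)$ we thus have
\[
\widehat S^\delta(a^*,b)=\SKKT(a^*,b)\cap\big(\mathbb B(\xb,\delta)\times\mathbb B(\yba,\delta)\big).
\]
Hence (v) says that the variational sufficient condition holds and $\SKKT$ has a single-valued Lipschitzian localization.

Let $(*)$ denote the conjunction of \eqref{R} and \eqref{Q0}.

\smallskip
\noindent\textbf{(i)$\Rightarrow(*)$:} This is Lemma \ref{LemNec}(a).

\noindent\textbf{$(*)\Rightarrow$(ii) and (v):} Apply Propositions \ref{PropKey} and \ref{PropSuff}, and note that \eqref{SOQC} is the case $u=0$ of \eqref{R}.

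\noindent\textbf{(ii)$\Rightarrow$(iii) and (v)$\Rightarrow$(vi):} Both follow from Lemma \ref{LemNec}(b).

\noindent\textbf{(iii)$\Rightarrow(*)$:} Clearly \eqref{Q1} implies \eqref{Q0}. Under the premise of \eqref{R}, condition \eqref{Q1} gives $u=0$, and then \eqref{SOQC} gives $v^*=0$.

\noindent\textbf{(vi)$\Rightarrow$(i):} A single-valued Lipschitzian localization yields the Aubin property.
\end{proof}

We close with a supplement that is not needed above. In \cite[Theorem 4.12]{GO26}, variational sufficiency is dropped from (v) under a constraint qualification and a chain rule assumption on $g\circ F$. Benko and Rockafellar \cite[Theorem 1.1]{BR26} derive strong variational sufficiency from full stability under the constraint qualification, without a chain rule. The normal map gives a direct argument that assumes neither.

\begin{proposition}
If $\xb$ is a local minimizer of \eqref{EqP} and $(\xb,\yba)$ is fully stable, then statements (i)--(vi) of Theorem \ref{ThMain} hold.
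\end{proposition}

\begin{proof}
Take $\delta$ so small that $\widehat S^\delta(0,0)=\{(\xb,\yba)\}$. For $\widehat S^\delta(a^*,b)=\{(x,y^*)\}$ put $s(a^*,b):=(x,F(x)+b+y^*)$. Near $0$, the map $s$ is Lipschitz and $N_1\circ s$ is the identity. By Brouwer's invariance of domain, the continuous injection $s$ is open. It is therefore a single-valued Lipschitzian localization of $N_1^{-1}$.

It remains to verify \eqref{Q0}. In the notation of the proof of Lemma \ref{LemNec}, $s$ has the derivative $J_k^{-1}$ at $N_1(\zeta_k)$ for large $k$, and $J_k^{-1}\to J_B^{-1}$. A minimizer of $\varphi_{a^*,b}$ over a fixed ball depends monotonically on $a^*$. Hence $\ip{(d,0),J_B^{-1}(d,0)}\ge0$ for all $d\in\R^n$. By \eqref{EqJ}, the choice $d=Hu+A^Tv^*$ gives \eqref{Q0}.
\end{proof}

The list in \cite[Theorem 4.12]{GO26} has one more item: \eqref{SOQC} together with tilt stability of $\xb$, meaning that the minimizer of $\varphi_{a^*,0}$ over a small ball is unique, Lipschitz in $a^*$ near $0$, and equal to $\xb$ at $a^*=0$. This item follows from (ii) and (vi), by \eqref{EqG} with $\mu>0$ and $b=b'=0$. For the converse, the chain rule assumed in \cite{GO26} turns a known criterion for tilt stability into \eqref{Q1}. We leave that step as it is. Some extra assumption is needed there, as the following example shows.

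\begin{example}
Let $f=0$, $F(x)=(x,-x)$ for $x\in\R$, and $g(y)=\frac12\max\{y_1,0\}^2+\frac12\max\{y_2,0\}^2$, with $\xb=0$ and $\yba=0$. The objective equals $\frac12x^2$, so $\xb$ is tilt-stable. The set $\B_1$ consists of the diagonal matrices with diagonal entries in $\{\frac12,1\}$, so \eqref{SOQC} holds. However, $H=0$, and $I\in\B_1$ gives $(Au,0)\in\K$ for all $u$. Thus \eqref{R} fails, and with it the Aubin property.
\end{example}

\section{Conclusion}

The six statements of Gfrerer and Outrata rest on one fact: the same closed cone $\K$ describes the limiting Jacobians of the proximal mappings $p_r$ for every $r$. With $r=1$, differentiation yields necessary conditions on $\K$. With a suitably large $r$, these conditions become the inequalities \eqref{EqLMI}. They are stable under convex combinations, and they give both a Lipschitzian inverse and a locally strongly convex augmented Lagrangian.

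\end{document}
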